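# Variable selection up to redundancy in Gaussian linear models with arbitrary design: the minimax size of the selected subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for variable selection rest on conditions that limit the collinearity of the design. We show that no such condition is needed after two concessions. An active covariate counts as found when the selected covariates predict it, and a small fraction of the values of its coefficient may be exceptional. For the Gaussian linear model with any design having unit-norm columns and with unknown noise level $\sigma$, we construct a data-dependent distribution over subsets. The unexplained fraction $1-R^2$ of each covariate, averaged over any interval of length $\tau$ for its coefficient, is at most $\varepsilon$. With at most $k$ active covariates among $p$, the selected subset has size at most $(1+o(1))D^*$ with probability tending to one, where
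$$D^*=k\,\frac{\log\{p\tau/(k\sigma)\}}{\log\{\tau/(\sigma\sqrt{\log(p/k)})\}}.$$
This holds when $k$, $p/k$ and the denominator diverge and $\varepsilon\to0$ slowly enough. If the sample size is at least $D^*$, no procedure with the same guarantee has a smaller leading constant over all designs. The construction uses optimal transport and is not claimed to be computationally efficient.

## 1. Introduction

A consistency proof for variable selection usually begins by assuming that the design separates the true model from its competitors. The Lasso needs an irrepresentable condition (Zhao and Yu, 2006). Sure screening needs the active covariates to be marginally visible (Fan and Lv, 2008). The nonlocal priors of Johnson and Rossell (2012) are analysed under eigenvalue bounds. The analyses of subset selection most tolerant of dependence still need an identifiability margin or an eigenvalue-type condition (Guo, Zhu and Fan, 2020; Roy, Tewari and Zhu, 2023; Gao, Tai and Aragam, 2023). Under strong collinearity these conditions can fail, and posterior mass can be spread over many subsets (Ghosh and Ghattas, 2015).

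Williams and Hannig (2019) proposed to approach collinearity through redundancy. They judge a subset by whether fewer covariates can predict its fit, and they build a fiducial distribution on the subsets that pass this test. Their motivation is a design in which the true model is not uniquely expressed. Their consistency theorem, however, assumes that it is well separated from all competitors of equal or smaller size. The motivating question therefore remains: once redundant descriptions are treated as equivalent, how much of the true model can be recovered on an arbitrary design?

A simple example shows the difficulty. Let $e_0,\dots,e_m$ be orthonormal and take the $p=2m$ covariates
$$x_i^{\pm}=(e_0\pm e_i)/\sqrt2,\qquad i=1,\dots,m. \tag{1}$$
Every pair $\{x_i^+,x_i^-\}$ with both coefficients equal to $b$ has mean $\sqrt2\,b\,e_0$. A wrong pair predicts this mean perfectly, yet explains only half of either true covariate. Increasing $b$ does not help. But the ambiguity disappears once the two coefficients differ by somewhat more than the noise level.

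This suggests asking for a small subset that predicts *each active covariate* for *most values of its coefficient*. It is not obvious that this is possible. There are $\binom pk$ competing models, and on some designs nearly every $k$-sparse mean lies within the noise level of many of them.

We prove that it is possible on every design, and we find the price. Under the growth conditions of Section 3.1, a subset of size $(1+o(1))D^*$ suffices. If $n\ge D^*$, some designs require that many covariates. For instance, let $\tau=\sigma\sqrt n$, which is an interval of length $\sigma$ when covariates are scaled to have norm $\sqrt n$. If $p/k=n^{\gamma}$ with $\gamma>0$ fixed, $k\to\infty$ and $k=o(n)$, then
$$D^*\sim(1+2\gamma)\,k .$$
In this regime arbitrary collinearity costs only a constant factor in model size.

To our knowledge, earlier guarantees for sparse regression on arbitrary designs concern prediction. Examples are the oracle inequalities of Birgé and Massart (2001) and the algorithm of Chandrasekaran, Meka and Stavropoulos (2025) for random supports. Example (1) shows that good prediction does not imply recovery of the covariates. The closest formulation to ours is that of Zhang, Bien and Taeb (2025), who compare models through their column spaces. Their consistency theory assumes structure in the design and conditions on a base procedure. Candès and Plan (2009) also set aside exceptional signals, but on incoherent designs.

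The proof transports a predictive distribution for the data to a truncated normal distribution. The Jacobian of the transport map is usually small in the direction of an active covariate, while its determinant allows only few small directions. This use of the Brenier map is due, in analysis, to Serre (2018). The geometry resembles the multilinear Kakeya inequality (Guth, 2010), to which He and Jian (2026) also apply transport. We need a version with no loss in the ambient dimension, and obtain it by adapting the transport proofs of Prékopa–Leindler and Gaussian inequalities (Barthe, 1998; Cordero-Erausquin, 2002).

Section 2 defines the guarantee and the procedure. Section 3 states the conditions and results, and Section 4 works through examples. All proofs are in the appendix.

## 2. Methodology

Let $X$ be any $n\times p$ matrix with unit-norm columns $x_1,\dots,x_p$, and let
$$Y=X\beta+\sigma U,\qquad U\sim \mathrm N_n(0,I_n), \tag{2}$$
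with $\beta\in\mathbb R^p$ and $\sigma>0$ unknown. Write $M_o$ for the support of $\beta$. For $M\subset\{1,\dots,p\}$, let $H_M$ be the orthogonal projection on the span of the columns of $X_M$, and put
$$R_j^2(M)=\|H_Mx_j\|^2,\qquad \Delta_M=\|(I-H_M)X\beta\|^2 .$$
Thus $x_j$ is nearly redundant given $M$ when $R_j^2(M)$ is close to one. A *selector* is a Borel map from $y$ to a probability distribution $r(\cdot\,|y)$ on subsets. We write $\widehat M$ for a draw from $r(\cdot\,|Y)$.

**Definition 2.1.** Let $u_j(y)=\sum_M r(M|y)\{1-R_j^2(M)\}$. A selector is *$(\varepsilon,\tau)$-exhaustive* if
$$\frac1\tau\int_0^\tau u_j(y+tx_j)\,dt\le\varepsilon\qquad\text{for all } j \text{ and all } y\in\mathbb R^n .$$

Moving $y$ along $x_j$ changes $\beta_j$ and nothing else. So, whatever the other coefficients and the noise, $x_j$ is well predicted by $\widehat M$ for most values of $\beta_j$ in every interval of length $\tau$.

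If $X$ is orthonormal, $u_j$ is the probability of omitting $j$, and keeping the covariates with $|x_j'y|>\varepsilon\tau/2$ is exhaustive. There the exceptional values are near zero, and a beta-min condition removes them. Under collinearity they can be anywhere, so the definition restricts their measure and leaves their location free.

Our selector takes as inputs $\varepsilon\in(0,1)$, $\tau>0$, a slack $\alpha\in(0,1]$ and a guess $p_o\in[1,p]$ of the model size. It also takes working model probabilities $\pi(M|z)$, which may be any Borel function of a data vector $z$. The default is
$$\pi(M|z)\ \propto\ 2^{-|M|}\binom{p}{|M|}^{-1}. \tag{3}$$
Project $y$ on the column space of $X$ and identify that space with $\mathbb R^d$, where $d\le p$. Let $\phi$ be the standard normal density on $\mathbb R^d$, and set
$$\lambda=\sqrt{2\log(2p/p_o)},\qquad \eta=\frac{12\lambda}{\alpha\varepsilon\tau},\qquad K=\{u\in\mathbb R^d:\|X'u\|_\infty\le\lambda\},\qquad c_K=\int_K\phi .$$
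The set $K$ is convex and compact.

*Step 1: a predictive density.* Form a noisy copy $z=y+\tau\xi$ with $\xi\sim \mathrm N_d(0,I_d)$, as in randomized data splitting (Rasines and Young, 2023). Let $s_i=\tau e^{-i/\sqrt p}$ for $i=0,1,\dots$. Let $f_{M,i}(\cdot\,|z)$ be the normal density on $\mathbb R^d$ with mean and covariance
$$H_Mz+\frac{s_i^2}{s_i^2+\tau^2}(I-H_M)z,\qquad \tau^2H_M+\frac{s_i^2\tau^2}{s_i^2+\tau^2}(I-H_M).$$
On the span of $X_M$ this is the fiducial inversion of $z=y+\tau\xi$. On the orthogonal complement it is the conditional law of the data given $z$, under model $M$ with noise level $s_i$. Put
$$f(\cdot\,|z)=\sum_M\sum_{i\ge0}\frac{\pi(M|z)}{(i+1)(i+2)}\,f_{M,i}(\cdot\,|z). \tag{4}$$

*Step 2: a subspace.* Let $F_z$ be the convex function whose gradient transports $f(\cdot\,|z)$ to the density $\phi\,1_K/c_K$. Let $W=W(y,z)$ be the span of the eigenvectors of $\nabla^2F_z(y)$ with eigenvalue less than $\eta$. On the null set of $y$ where $F_z$ has no second-order expansion, put $W=\mathbb R^d$.

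*Step 3: a subset.* Let $c_j=(2/\alpha)\operatorname{dist}^2(x_j,W)+\varepsilon/2$. Let $w$ be the maximizer of least norm of
$$\log\det\Big(I+\sum_jw_jx_jx_j'\Big)-\sum_jc_jw_j,\qquad w\in[0,\infty)^p, \tag{5}$$
and define
$$r(M|y,z)\ \propto\ \det(X_M'X_M)\prod_{j\in M}w_j , \tag{6}$$
where the empty set has weight one. The selector $r(M|y)$ is the average of (6) over $\xi$.

The determinant gives zero probability to linearly dependent subsets, as in the dilution priors of George (2010). We do not claim that the selected subsets are $\varepsilon$-admissible in the sense of Williams and Hannig. Here parsimony is expressed by a bound on their size.

### 2.1. Remarks on computation

Step 3 is a concave maximization followed by a draw from a determinantal point process. Steps 1 and 2 involve a mixture over all subsets and a transport map in dimension $d$, and we have no efficient algorithm for them. The results below describe what the data can reveal when computation is unrestricted.

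## 3. Theoretical results

### 3.1. Discussion of the conditions

None of the conditions involves $X$. The first describes the asymptotic regime. Write
$$L=\log(p/k),\qquad B=\log\frac{\tau}{\sigma\sqrt L},\qquad D^*=k\,\frac{L+\log(\tau/\sigma)}{B}.$$

**Condition 3.1.** $k\to\infty$, $L\to\infty$ and $B\to\infty$.

The quantity $\sigma\sqrt L$ is the order of the usual threshold for finding most active covariates in an orthonormal design. The condition asks that $\tau$ exceed it by a diverging factor, which may diverge arbitrarily slowly. With $\tau=\sigma\sqrt n$ it allows any $L\to\infty$ with $L=o(n)$.

**Condition 3.2.** $\varepsilon\to0$ and $\log(1/\varepsilon)=o(B)$.

This keeps $\varepsilon$ out of the leading constant. The finite-sample bound in Theorem 3.7 shows the cost of smaller values.

The last condition is used only to express the guarantee in terms of a random $\beta$.

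**Condition 3.3.** The vector $\beta$ is random and independent of $U$, with $|M_o|\le k$. Given $M_o$ and the other coefficients, each active coefficient has a density whose total variation, as a function on $\mathbb R$, is at most $V/\tau$ for a fixed constant $V$.

The law of $M_o$ is arbitrary and may be degenerate. Independent normal, Laplace or uniform coefficients with scale at least $\tau$ qualify, wherever they are centred.

### 3.2. Main result

In the first two lemmas $f$ is any positive probability density on $\mathbb R^d$, and $F$ and $W(y)$ are obtained from it as in Step 2. The first says that $W$ nearly contains $x_j$ along most of every line in direction $x_j$.

**Lemma 3.4.** For every $j$ and $y$,
$$\int_{\mathbb R}\operatorname{dist}^2\{x_j,W(y+tx_j)\}\,dt\le 2\lambda/\eta .$$

The second says that $W$ has low dimension whenever $f$ predicts the data well.

**Lemma 3.5.** Let $Y$ have a normal density $g$ with any mean and with covariance $s^2I_d$. Then
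$$\mathrm E\Big[\{c_Kf(Y)/g(Y)\}^{1/2}\,(4s\eta)^{-\dim W(Y)/2}\Big]\le1 .$$

The third replaces a subspace by a subset. It is a column-by-column form of determinantal column selection (Guruswami and Sinop, 2012; Dereziński, Khanna and Mahoney, 2020).

**Lemma 3.6.** For any subspace $W$, a draw $M$ from (6) satisfies
$$\mathrm E\{1-R_j^2(M)\}\le c_j\ \text{ for all } j,\qquad \operatorname{Var}|M|\le \mathrm E|M|\le(1+\alpha)\dim W .$$

Together the lemmas give a finite-sample result. It assumes neither sparsity nor a bound on the coefficients.

**Theorem 3.7.** Let $X$ be any design with unit-norm columns.

(a) The selector of Section 2 is $(\varepsilon,\tau)$-exhaustive.

(b) Suppose that $B_0:=\log\{\alpha\varepsilon\tau/(48\lambda\sigma)\}>0$. Under (2), for every $\beta\in\mathbb R^p$ and every subset $M$,
$$\mathrm E|\widehat M|\le\frac{1+\alpha}{B_0}\Big\{\mathrm E\log\frac1{\pi(M|Z)}+|M|\log\frac{3\tau}{\sigma}+\frac{\Delta_M}{2\sigma^2}+p_o+\kappa\Big\},$$
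where $Z=Y+\tau\xi$ and $\kappa=2\log\{2+\sqrt p\log(\tau/\sigma)\}+3$. For the default (3), the first term in braces is at most $|M|\log(2ep/|M|)+\log2$.

The next result shows that the worst case of this bound cannot be improved, even by a selector that knows $k$ and $\sigma$.

**Theorem 3.8.** Assume Condition 3.1, $\varepsilon\to0$ and $n\ge D^*$. For every $\delta\in(0,1)$ there is a sequence of $n\times p$ designs with unit-norm columns on which every sequence of $(\varepsilon,\tau)$-exhaustive selectors satisfies
$$\sup_{\|\beta\|_0=k}P_\beta\{|\widehat M|\ge(1-\delta)D^*\}\to1 .$$

The proof uses exhaustiveness only for active covariates, on average over the noise and over a distribution on $k$-sparse vectors. So the lower bound is not caused by the words "all $y$" in Definition 2.1.

We can now state the main result.

**Theorem 3.9.** Assume Conditions 3.1 and 3.2. Use the selector of Section 2 with the weights (3), $\alpha=\varepsilon$ and $p_o=k$. For every $\delta>0$,
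$$\sup_X\ \sup_{\|\beta\|_0\le k}P_\beta\{|\widehat M|>(1+\delta)D^*\}\to0 ,$$
where $X$ ranges over all $n\times p$ designs with unit-norm columns. If also $n\ge D^*$, then
$$\sup_X\ \inf_{r}\ \sup_{\|\beta\|_0\le k}\mathrm E_\beta|\widehat M|=(1+o(1))\,D^*,$$
where $r$ ranges over all $(\varepsilon,\tau)$-exhaustive selectors.

If $\log p=O(L)$, the same proof works with $p_o=1$, so the selector uses neither $k$ nor $\sigma$.

The theorem also locates a phase transition. Since
$$D^*/k=1+(L+\tfrac12\log L)/B,$$
under its conditions size $(1+o(1))k$ is attainable on every design exactly when $\log(p/k)=o\{\log(\tau/\sigma)\}$.

The following corollary is the counterpart, for arbitrary designs, of the consistency theorem of Williams and Hannig.

**Corollary 3.10.** Under Condition 3.3, for every design,
$$\mathrm E\sum_{j\in M_o}\{1-R_j^2(\widehat M)\}\le(1+V)\,\varepsilon k. \tag{7}$$
Suppose also that Condition 3.1 holds and $\log k=o(B)$. Use the selector of Theorem 3.9 with $\varepsilon=k^{-2}$. Then, for every $\delta>0$ and every sequence of designs,
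$$r\Big(\big\{M:\ |M|\le(1+\delta)D^*,\ \ R_j^2(M)\ge1-\delta\text{ for all }j\in M_o\big\}\ \Big|\ Y\Big)\to1$$
in probability. Both statements remain true if $M_o$ is replaced by a draw from its posterior distribution, independent of $\widehat M$ given $Y$.

Thus a posterior may be spread over very many models, but under these conditions almost all of its mass is on models whose covariates are nearly redundant given one small subset.

## 4. Examples

### 4.1. Exceptional coefficients are unavoidable

Consider the design (1). Suppose that a selector has expected $1-R^2$ at most $\varepsilon$ for both active covariates whenever one pair is active with both coefficients equal to $b$. The law of $Y$ does not depend on the pair, so the bound holds for all pairs under this one law. The parallelogram identity gives $\mathrm E\|(I-H_{\widehat M})e_i\|^2\le2\varepsilon$ for $i=1,\dots,m$. Hence
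$$\mathrm E|\widehat M|\ge \mathrm E\operatorname{tr}H_{\widehat M}\ge(1-2\varepsilon)\,p/2$$
for every $b$. No beta-min condition can therefore replace the average in Definition 2.1.

With the average, the picture changes. Fix $\varepsilon$, take $\alpha=p_o=1$, and let $\tau/\sigma\to\infty$ with $p$ at most a fixed power of $\tau/\sigma$. Theorem 3.7 then gives a bounded expected size for all $2$-sparse signals.

### 4.2. Dense signals and identifiable models

In the second simulation of Williams and Hannig, many active covariates lie near the span of a few columns. Suppose that each active covariate is within distance $\rho$ of the span of $X_M$, for some unknown $M$. Then $\Delta_M\le\rho^2\|\beta\|_1^2$. Theorem 3.7 bounds the selected size in terms of $|M|$ and this error, whatever the number of nonzero coefficients.

The factor $D^*/k$ need not be paid when the model can be identified. Let $|M_o|=k$, and let $\pi_0$ be any model probabilities with $P\{\pi_0(M_o|Z)<1/2\}\to0$. Take $\pi$ to be the average of $\pi_0$ and (3). Then $\mathrm E\log\{1/\pi(M_o|Z)\}=o(kL)$. Under Conditions 3.1 and 3.2 with $L=O\{\log(\tau/\sigma)\}$, Theorem 3.7 with $\alpha=\varepsilon$ and $p_o=k$ gives $\mathrm E|\widehat M|\le(1+o(1))k$. If $\pi_0$ fails to be consistent, the selector remains exhaustive and its expected size remains at most $(1+o(1))D^*$.

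## 5. Concluding remarks

Collinearity can make the labels of the active covariates unidentifiable. For most coefficient values it cannot hide the covariates from a subset of modest size, and Theorem 3.9 gives that size for the worst design. In this sense the redundancy viewpoint of Williams and Hannig needs no identifiability assumption.

We have not determined the smallest size attainable in polynomial time. We have also not found the sharp size when $\varepsilon$ is a fixed power of $\sigma/\tau$, or treated non-Gaussian errors. Theorem 3.7(a) holds for every $y$, so only the size bound depends on the error distribution.

## References

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

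Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS* 33.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

George, E. I. (2010). Dilution priors: Compensating for model space redundancy. *IMS Collections* 6.

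Ghosh, J. and Ghattas, A. E. (2015). Bayesian variable selection under collinearity. *Amer. Statist.* 69.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *Proc. SODA*.

Guth, L. (2010). The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. *Acta Math.* 205.

He, Y. and Jian, C. (2026). Endpoint curved Kakeya–Brascamp–Lieb inequalities and low regularity. arXiv:2612.20799.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *J. Amer. Statist. Assoc.* 107.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

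Reeves, G. and Gastpar, M. (2013). Approximate sparsity pattern recovery: Information-theoretic lower bounds. *IEEE Trans. Inform. Theory* 59.

Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C* 35.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Williams, J. P. and Hannig, J. (2019). Nonpenalized variable selection in high-dimensional linear model settings via generalized fiducial inference. *Ann. Statist.* 47. arXiv:1702.07283.

Zhang, X., Bien, J. and Taeb, A. (2025). Quantifying uncertainty and stability among highly correlated predictors: a subspace perspective. arXiv:2505.06760.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

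## Appendix A. Proofs

We use three known facts. Hessians of convex functions are understood as the coefficients of second-order expansions, which exist almost everywhere by Alexandrov's theorem.

**(F1)** For probability densities $f,h$ on $\mathbb R^d$ there is a convex $F$ whose gradient transports $f$ to $h$, and $\nabla F$ is unique $f$-almost everywhere (Brenier, 1991; McCann, 1995). Moreover $f=h(\nabla F)\det\nabla^2F$ holds $f$-almost everywhere (McCann, 1997, Section 4).

**(F2)** For finite convex $\Phi$ and Borel $h\ge0$, $\int h(\nabla\Phi)\det\nabla^2\Phi\le\int h$ (McCann, 1997, Section 4).

**(F3)** For a centred normal vector $N$, $P(\max_j|N_j|\le\lambda)\ge\prod_jP(|N_j|\le\lambda)$ (Šidák, 1967).

A standard normal variable exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/2}$. So (F3) gives
$$c_K\ge\{1-p_o/(2p)\}^p\ge e^{-p_o}. \tag{8}$$

Our densities $f$ are positive, so $F$ is finite everywhere. Its gradient lies in $K$ almost everywhere, so all its subgradients lie in $K$.

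The construction is measurable. The density (4) depends continuously in $L^1$ on $z$ and on the vector of model probabilities. The potentials, normalized by $F(0)=0$, are uniformly Lipschitz. By the Arzelà–Ascoli theorem and uniqueness in (F1), they depend continuously on these parameters in the locally uniform topology. Hence $F_z(y)$, $W(y,z)$ and the weights in (6) are Borel in $(y,z)$.

**Proof of Lemma 3.4.** The function $\psi(t)=F(y+tx_j)$ is convex with slopes in $[-\lambda,\lambda]$. Its almost everywhere second derivative therefore satisfies $\int\psi''\le2\lambda$.

For almost every $t$ at which $F$ has a Hessian $A$ at $y+tx_j$,
$$\psi''(t)=x_j'Ax_j\ge\eta\operatorname{dist}^2\{x_j,W(y+tx_j)\}.$$
At the points where $F$ has no Hessian, the distance is zero. Integrate over $t$. ∎

**Proof of Lemma 3.5.** Let $\mu$ be the mean of $g$. Write $u=(y-\mu)/s$, $\theta=\nabla F(y)$ and $A=\nabla^2F(y)$. Apply (F2) with $h=\phi$ and $\Phi(y)=\|y-\mu\|^2/(4s)+F(y)/2$:
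$$\int s^{-d}\,\phi\Big(\frac{u+\theta}2\Big)\det\Big(\frac{I+sA}2\Big)\,dy\le1 . \tag{9}$$
By log-concavity, $\phi\{(u+\theta)/2\}\ge\{\phi(u)\phi(\theta)\}^{1/2}$.

Each eigenvalue $\nu$ of $A$ satisfies $(1+s\nu)/2\ge(s\nu)^{1/2}$. If $\nu<\eta$, it also satisfies $(1+s\nu)/2\ge1/2\ge(s\nu)^{1/2}(4s\eta)^{-1/2}$. Therefore
$$\det\Big(\frac{I+sA}2\Big)\ge s^{d/2}(\det A)^{1/2}(4s\eta)^{-\dim W(y)/2}.$$
Now $s^{-d}\phi(u)=g(y)$, and $\phi(\theta)\det A=c_Kf(y)$ almost everywhere by (F1). So the integrand in (9) is at least
$$\{c_Kf(y)g(y)\}^{1/2}(4s\eta)^{-\dim W(y)/2}.$$
The integral of this function is the expectation in the lemma. ∎

**Proof of Lemma 3.6.** The objective (5) is concave, and it tends to $-\infty$ at infinity because $c_j\ge\varepsilon/2$. So $w$ is well defined. With $Q=\sum_jw_jx_jx_j'$, the first-order conditions are
$$x_j'(I+Q)^{-1}x_j\le c_j,\qquad\text{with equality if } w_j>0 . \tag{10}$$
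Expansion in principal minors gives
$$\sum_Mt^{|M|}\det(X_M'X_M)\prod_{j\in M}w_j=\det(I+tQ). \tag{11}$$

Apply (11) with $t=1$ after appending to $X$ a column $x$ of weight one. Adding $x$ to a subset $M$ multiplies its Gram determinant by $\|(I-H_M)x\|^2$. Dividing by $\det(I+Q)$, we get
$$1+\mathrm E\|(I-H_M)x\|^2=\frac{\det(I+Q+xx')}{\det(I+Q)}=1+x'(I+Q)^{-1}x .$$
Taking $x=x_j$ and using (10) proves the first claim.

By (11), $|M|$ is distributed as a sum of independent Bernoulli variables with total mean $m=\operatorname{tr}\{Q(I+Q)^{-1}\}$. Its variance is thus at most $m$. Let $P$ be the projection on $W^\perp$. By (10),
$$m=\sum_jw_jc_j\ge(2/\alpha)\operatorname{tr}(PQ).$$
The matrix $Q(I+Q)^{-1}$ is dominated by both $I$ and $Q$. Hence
$$m\le\dim W+\operatorname{tr}(PQ)\le\dim W+\alpha m/2 .$$
Finally, $(1-\alpha/2)^{-1}\le1+\alpha$ for $\alpha\le1$. ∎

**Proof of Theorem 3.7.** (a) Let $\phi_\tau$ be the $\mathrm N_d(0,\tau^2I)$ density, and put $\rho_j(y,z)=\operatorname{dist}^2\{x_j,W(y,z)\}$. Lemma 3.4, applied for each fixed $z$, gives
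$$\int_0^\tau\!\!\int\phi_\tau(z-y-tx_j)\,\rho_j(y+tx_j,z)\,dz\,dt\le\frac{2\lambda}\eta\int\sup_{0\le t\le\tau}\phi_\tau(z-y-tx_j)\,dz .$$
The last integral equals $1+(2\pi)^{-1/2}<3/2$. By Lemma 3.6,
$$\int_0^\tau u_j(y+tx_j)\,dt\le\frac2\alpha\cdot\frac{3\lambda}\eta+\frac{\varepsilon\tau}2=\varepsilon\tau .$$

(b) Note that $B_0=\log\{1/(4\sigma\eta)\}$, and that $B_0>0$ implies $\sigma<\tau$. Given $Z=z$, the vector $Y$ has a normal density $g(\cdot\,|z)$ with covariance $s^2I_d$, where $s^2=\sigma^2\tau^2/(\sigma^2+\tau^2)\le\sigma^2$.

Let $D=\dim W(Y,Z)$ and
$$\Lambda=\{c_Kf(Y|Z)/g(Y|Z)\}^{1/2}(4s\eta)^{-D/2}.$$
Lemma 3.5, applied conditionally on $Z$, gives $\mathrm E\Lambda\le1$. By (8),
$$B_0D\le2\log\Lambda+p_o+\log\{g(Y|Z)/f(Y|Z)\}. \tag{12}$$

Take $i=\lfloor\sqrt p\log(\tau/\sigma)\rfloor$, so that $s_i=\sigma e^{v}$ with $0\le v\le p^{-1/2}$. By (4),
$$f(Y|Z)\ge\pi(M|Z)\,f_{M,i}(Y|Z)/(i+2)^2 .$$
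Both $g$ and $f_{M,i}$ factor over the span of $X_M$ and its orthogonal complement. We treat the two factors in turn.

On the span, bound the factor of $g$ by its maximum and use $Y-Z=-\tau\xi$. The logarithm of the ratio of the two factors is at most
$$\tfrac12|M|\log(1+\tau^2/\sigma^2)+\tfrac12\|H_M\xi\|^2 .$$

On the complement, call the log ratio $\ell$, and write $Y^\perp,Z^\perp$ for the components of $Y,Z$. Compare the true joint law of $(Y^\perp,Z^\perp)$ with the one in which $Y^\perp\sim \mathrm N(0,s_i^2I)$. The two laws have the same conditional law of $Z^\perp$ given $Y^\perp$. Also, $\mathrm E\ell$ is their conditional Kullback–Leibler divergence given $Z^\perp$. By the chain rule, it is at most the divergence between the two laws of $Y^\perp$:
$$\mathrm E\ell\le\frac{\Delta_M}{2s_i^2}+\frac d2(e^{-2v}-1+2v)\le\frac{\Delta_M}{2\sigma^2}+dv^2\le\frac{\Delta_M}{2\sigma^2}+1 .$$
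Since $\mathrm Ee^{-\ell}=1$ and $(\log x)_+\le x/e$, we have $\mathrm E\ell_+\le \mathrm E\ell+1/e$. In the same way, $\mathrm E(2\log\Lambda)_+\le2/e$.

Substituting in (12) gives
$$B_0D\le\log\frac1{\pi(M|Z)}+|M|\log\frac{\sqrt2\,\tau}\sigma+p_o+2\log(i+2)+S, \tag{13}$$
where $S=(2\log\Lambda)_++\ell_++\frac12\|H_M\xi\|^2$ is nonnegative and
$$\mathrm ES\le\frac{|M|}2+\frac{\Delta_M}{2\sigma^2}+3 . \tag{14}$$
Take expectations, note that $\sqrt{2e}<3$, and apply Lemma 3.6.

For the default (3), the normalizing sum is less than $2$ and $\binom pm\le(ep/m)^m$. This gives the last claim. ∎

**Proof of Theorem 3.8.** We use a Gaussian design of rank slightly below $D^*$. Most active covariates then act as noise that conceals the others. The argument is related to capacity bounds for support recovery (Reeves and Gastpar, 2013), but it must also exclude recovery through proxies.

Rescale so that $\sigma=1$. Fix $a\in(0,1/4)$ with $(1-a)^3>1-\delta$. Inequalities below hold far enough along the sequence, and $C$ denotes absolute constants. In this proof set
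$$q=\lfloor p/k\rfloor,\qquad k_1=\lceil ak\rceil,\qquad k_0=k-k_1,$$
$$m=(1-a)D^*/k,\qquad d=\lfloor mk_0\rfloor-2,\qquad v=\tau^2/m .$$
Since $D^*/k=1+(L+\frac12\log L)/B$, we have $m\ge3/4$, $m=o(L)$ and $v\to\infty$. Also $d/D^*\to(1-a)^2$, and
$$k\le2d,\qquad k\le2k_0,\qquad mk_0\le2d,\qquad d\le\min(n,p).$$
We further have
$$v^{(m-1)/2}\le q . \tag{15}$$
This is trivial if $m\le1$. Otherwise, $L/m\le2B$ gives $\frac12\log v\le B+\frac12\log(2B)$, while $m-1\le(1-a)(L+\frac12\log L)/B$. The product of these bounds is $(1-a+o(1))L\le\log q$.

*The design and the prior.* Let $G$ be a $d\times p$ matrix with independent $\mathrm N(0,1/d)$ entries and columns $g_j$. Put $x_j=g_j/\|g_j\|$. Form $k$ disjoint groups of $q$ indices.

Draw $J_i$ uniformly from group $i$ and $b_i$ uniformly from $[2\tau,4\tau]$, all independently. Let $\beta_{J_i}=b_i\|g_{J_i}\|$, and let the other coefficients be zero. Then
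$$Y=\sum_{i=1}^kb_ig_{J_i}+U .$$
The design is completed with $n-d$ zero rows. These add only independent noise and do not affect the information bounds below.

*The data say little about the first $k_1$ groups.* Write $I$ for mutual information and $h$ for differential entropy. We claim that
$$I(J_1,\dots,J_{k_1};Y\,|\,G)\le Cd . \tag{16}$$
Let $b\in\mathbb R^p$ have entry $b_i$ at $J_i$ for each $i>k_1$, and zeros elsewhere. The left side of (16) is at most $h(Y|G)-h(Gb+U|G)$. The normal distribution maximizes entropy for a given second moment, so
$$h(Y|G)\le\tfrac d2\log\{2\pi e(1+16k\tau^2/d)\}\le\tfrac d2\log(Cv). \tag{17}$$

Let $f_G$ be the density of $Gb+U$ given $G$. Let $\tilde b$ be an independent copy of $b$, and put $T=\|b-\tilde b\|^2/(k_0\tau^2)$. Jensen's inequality and a Gaussian convolution give
$$e^{-h(Gb+U|G)}\le \mathrm E\int f_G^2=\mathrm E\Big\{2\pi\Big(2+\frac{\|b-\tilde b\|^2}d\Big)\Big\}^{-d/2}\le v^{-d/2}\,\mathrm E\max(T,1/v)^{-d/2}. \tag{18}$$
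The last step uses $d\le mk_0$.

The variable $k_0T$ is a sum of $k_0$ independent terms $T_i$, one for each group. With probability $1/q$ the two draws use the same index, and then $T_i=(b_i-\tilde b_i)^2/\tau^2$. The density of $(b_i-\tilde b_i)/\tau$ is at most $1/2$. If the indices differ, $T_i\ge8$. Hence, for $u>0$,
$$\mathrm Ee^{-uT_i}\le q^{-1}u^{-1/2}+e^{-8u}.$$

For $s\in[1/v,1]$, (15) gives $\sqrt s/q\le s^{m/2}$. We also have $e^{-8m/s}\le s^{m/2}$. Chernoff's bound with $u=m/s$ yields
$$P(T\le s)\le(3e^ms^{m/2})^{k_0}\le C^ds^{d/2+1},$$
because $d+2\le mk_0\le2d$ and $k_0\le 2d$. Summing over the values $s=1,\frac12,\frac14,\dots$ that are at least $1/v$,
$$\mathrm E\max(T,1/v)^{-d/2}\le1+\sum_s(s/2)^{-d/2}C^ds^{d/2+1}\le1+2(\sqrt2\,C)^d .$$
Together with (17) and (18), this proves (16).

*A small subset predicts few columns.* Let $N$ be the maximum, over subsets with $|M|\le(1-a)d$, of the number of indices $j$ with $1-R_j^2(M)\le a/4$.

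Fix such an $M$ and condition on its columns. For $j\notin M$ these events are independent. Each implies that $d\|(I-H_M)g_j\|^2\le ad/2$ or that $d\|g_j\|^2\ge2d$. The first variable is chi-squared with at least $ad$ degrees of freedom, and the second is chi-squared with $d$. By Chernoff's bound, each event has probability at most $2e^{-ad/16}$.

So the number $N_M$ of such $j\notin M$ satisfies $\log \mathrm Ee^{N_M}\le4pe^{-ad/16}$. There are at most $(ep/d)^d$ subsets, and therefore
$$\mathrm EN\le d+\log\sum_M\mathrm Ee^{N_M}\le d+d\log(ep/d)+4pe^{-ad/16}.$$
Using $k_1q\ge ap/2$ and $k/2\le d\le mk$,
$$\frac{\mathrm EN}{k_1q}\le\zeta:=\frac2a\big\{m(L+3)e^{-L}+4e^{-ad/16}\big\}.$$
Both $L/m$ and $d/m$ diverge, so
$$m^{-1}\log(1/\zeta)\to\infty . \tag{19}$$

*Fixing the design.* Let $\omega$ be the fraction of columns in the first $k_1$ groups with $\|g_j\|<1/2$. Then $\mathrm E\omega\le e^{-d/16}$. By Markov's inequality there is a realization of $G$, with nonzero columns, for which
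$$I(J_1,\dots,J_{k_1};Y)\le4Cd,\qquad N\le4\zeta k_1q,\qquad\omega\le4e^{-d/16}.$$
Fix it, and consider any $(\varepsilon,\tau)$-exhaustive selector for this design.

Let $J=J_i$, where $i$ is uniform on $\{1,\dots,k_1\}$ and independent of everything else. Then $J$ is uniform on $k_1q$ columns. The $J_i$ are independent, so data processing gives
$$I(J;\widehat M)\le\frac1{k_1}\sum_{i\le k_1}I(J_i;Y)\le\frac{4Cd}{k_1}\le\frac{4Cm}a .$$

Let $\mathcal A$ be the event that $|\widehat M|\le(1-a)d$ and $1-R_J^2(\widehat M)\le a/4$. If $J$ and $\widehat M$ were independent with the same marginals, $\mathcal A$ would have probability at most $4\zeta$. Data processing applied to the indicator of $\mathcal A$, together with (19), gives
$$P(\mathcal A)\le\frac{4Cm/a+\log2}{\log\{1/(4\zeta)\}}\to0 .$$

Finally, condition on $i$, the indices, the noise and the coefficients other than $\beta_J$. Then $\beta_J$ is uniform on an interval of length $l=2\tau\|g_J\|$. If $\|g_J\|\ge1/2$, this interval is covered by at most $2l/\tau$ intervals of length $\tau$. Exhaustiveness therefore gives
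$$\mathrm E\{1-R_J^2(\widehat M)\}\le2\varepsilon+\omega .$$
By Markov's inequality,
$$P\{|\widehat M|\le(1-a)d\}\le P(\mathcal A)+(4/a)(2\varepsilon+\omega)\to0 ,$$
uniformly over exhaustive selectors. The left side is an average over $k$-sparse vectors $\beta$. Since $(1-a)d/D^*\to(1-a)^3>1-\delta$, the theorem follows. ∎

**Proof of Theorem 3.9.** With $\alpha=\varepsilon$ and $p_o=k$ we have $\lambda^2=2(L+\log2)$. Hence
$$B_0=B-2\log(1/\varepsilon)+O(1)\sim B .$$
Choose $M\supset M_o$ with $|M|=k$, so that $\Delta_M=0$.

Since $\log p=\log k+L$ and $k\to\infty$, we have $\kappa=o(BD^*)$. Also $k=o(BD^*)$. So the right side of (13), without $S$, is at most $(1+o(1))BD^*$. By (14), $\mathrm ES=o(BD^*)$. These bounds do not depend on $X$ or $\beta$.

Markov's inequality gives $P\{D>(1+\delta/2)D^*\}\to0$. Given $(Y,Z)$, the mean and variance of $|\widehat M|$ are at most $(1+\varepsilon)D$ by Lemma 3.6. As $D^*\ge k\to\infty$, Chebyshev's inequality proves the first statement.

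The same estimates in Theorem 3.7(b) give $\mathrm E|\widehat M|\le(1+o(1))D^*$ uniformly, and the selector is exhaustive by Theorem 3.7(a). The matching lower bound follows from Theorem 3.8, since $\delta$ is arbitrary. ∎

**Proof of Corollary 3.10.** Condition on $M_o$, the noise and all coefficients except $\beta_j$, where $j\in M_o$. Then $Y=y_0+\beta_jx_j$ for a fixed $y_0$. Let $h$ be the conditional density of $\beta_j$.

Partition the line into intervals $I$ of length $\tau$. On each,
$$\int_Ih(t)\,u_j(y_0+tx_j)\,dt\le\varepsilon\tau\sup_Ih\le\varepsilon\Big\{\int_Ih+\tau\big(\sup_Ih-\inf_Ih\big)\Big\}.$$
Summing over the intervals gives at most $\varepsilon(1+V)$. Summing over $j\in M_o$ gives (7).

If $\varepsilon=k^{-2}$ and $\log k=o(B)$, then Condition 3.2 holds and the right side of (7) tends to zero. Markov's inequality and Theorem 3.9 show that $\widehat M$ belongs to the stated class with probability tending to one. That probability is the expectation of the displayed $r$-probability, which therefore tends to one in probability.

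Given $Y$, the subset $\widehat M$ is independent of $M_o$. Replacing $M_o$ by an independent posterior draw thus leaves the joint law of $(Y,M_o,\widehat M)$ unchanged. ∎
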